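\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dt}{\frac{d}{dt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Global Multivariable Super-Twisting Control of Uncertain Mechanical Systems: Exact Growth Conditions for Constant Scalar Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which multivariable generalized Super-Twisting algorithms (MGSTA) can be tuned, from bounds alone, for global exact tracking of uncertain mechanical systems. The systems are fully actuated, have two or more degrees of freedom and satisfy the bounds that are usual for revolute robots. The algorithm has constant scalar gains and acts on a linear sliding variable with scalar slope. Its proportional and integral terms are radial sums of powers with largest exponents $a$ and $b$. If the actuator matrix is uncertain and the resulting input matrix has uniformly positive definite symmetric part, global gains exist if and only if $a\geq2$ and $b\leq2a-1$. If the actuators are exact and $b\leq2a-1$, they exist if and only if $a\geq2$ or $b\leq2a-2$. In particular, the classical, linear-growth and fixed-time algorithms fail for every choice of gains on a single system, which is arbitrarily close to a point mass but is not claimed to be a serial arm. Two simple modifications reach a sliding mode in finite time from every initial state, with continuous control and no model compensation.
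\end{abstract}

\begin{IEEEkeywords}
Sliding-mode control, Super-Twisting algorithm, Mechanical systems, Global stability, Uncertain systems.
\end{IEEEkeywords}

\section{Introduction}
The Super-Twisting algorithm (STA) \cite{levant} cancels a Lipschitz perturbation in finite time with a continuous control signal. Lyapunov functions for it \cite{osorio} made it possible to enlarge its nonlinearities. Linear terms accommodate perturbations that depend on the state \cite{castillo}, and superlinear terms give fixed-time convergence \cite{cruz}.

Multivariable generalized Super-Twisting algorithms (MGSTA) were introduced in \cite{nagesh} and \cite{lopez}. Moreno, R\'ios, Ovalle and Fridman \cite{source} showed that constant gains give global finite-time stability when both the perturbation and an uncertain input matrix depend on time and state. They require a smallness condition on the matrix uncertainty and linear growth bounds on the perturbation. Full gain matrices for uncertain linear plants are designed in \cite{geromel} and \cite{nunes}.

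A principal motivation of \cite{source} is tracking for arbitrary uncertain mechanical systems. However, two features of such systems lie outside its hypotheses:
\begin{enumerate}
\item Coriolis forces grow quadratically with the velocity.
\item The perturbation depends on the position error, which can be arbitrarily large when the sliding variable is zero.
\end{enumerate}
The recent design \cite{kashyap} admits Coriolis forces. It uses adaptive, state-dependent gains and guarantees convergence to a prescribed neighborhood of the sliding surface.

The closest results concern PID regulation. Saturating the integrated position error gives global stability \cite{arimoto,kelly}. On the other hand, Zhao, Zhu and Guo \cite{zhao} have constructed a manipulator model, with bounded inertia, that no scalar PID gains regulate globally. Their proof exhibits periodic solutions. Since the controller of \cite{source} resembles a PID far from the origin, this casts doubt on its global validity for mechanical systems. It does not tell which nonlinearities would succeed.

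This paper answers that question. Let the proportional term and the integrand of the MGSTA grow as $|s|^a$ and $|s|^b$, where $s$ is a linear sliding variable with scalar slope. For constant scalar gains, at least two degrees of freedom and the bounds of Assumption \ref{A:plant}, the following is proved:
\begin{itemize}
\item With an uncertain actuator matrix, global gains exist exactly when $a\geq2$ and $b\leq2a-1$.
\item With exact actuators and $b\leq2a-1$, they exist exactly when $a\geq2$ or $b\leq2a-2$. Thus a linear proportional term suffices if the integrand is bounded, and it fails if the integrand grows with any positive power in this range.
\item All failures in the range $b\leq2a-1$ occur for one inertia matrix, which is arbitrarily close to the identity and does not depend on the algorithm or its gains.
\end{itemize}
The negative result at $(a,b)=(1,1)$ is the Super-Twisting counterpart of \cite{zhao}. To reach the exact threshold, a further mechanism is used: a superlinear integrator rectifies small ripples of the velocity and thereby feeds energy into the plant.

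The proofs of the positive results use three known ideas. These are a Bregman distance as storage function \cite{bregman,jaya}, a cross term of limited growth added to the energy \cite{arimoto,kelly}, and the domination of Coriolis forces by superlinear feedback \cite{sadegh}.

Section \ref{sec:ME} shows the difficulty on a two-link arm, and Section \ref{sec:PS} defines the plants and the algorithms. The theorems are stated in Section \ref{sec:MR} and illustrated in Section \ref{sec:EX}. Section \ref{sec:CR} concludes, and the Appendix contains the proofs.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\mathrm{Sym}\{G\}=\frac12(G+G^T)$. The relation $X\lesssim Y$ means $X\leq cY$ for a positive constant $c$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. When $\R^2$ is identified with $\mathbb{C}$, a dot between vectors denotes the real inner product.

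\section{Motivation Example}
\label{sec:ME}
A horizontal two-link arm obeys $M(q)\ddot q+C(q,\dot q)\dot q=u$, with
\begin{equation}
M=\begin{bmatrix}m_1+2m_2\cos q_2&m_3+m_2\cos q_2\\ m_3+m_2\cos q_2&m_3\end{bmatrix},\qquad
C\dot q=m_2\sin q_2\begin{bmatrix}-\dot q_2(2\dot q_1+\dot q_2)\\ \dot q_1^2\end{bmatrix},
\label{eq:arm}
\end{equation}
where $m_1,m_2,m_3>0$ are uncertain. Let $s=\dot q+\lambda q$. A motion on $s=0$ requires the torque $u=\lambda^2[M(q)q+C(q,q)q]$, whose second component satisfies
\[
\dot u_2=-\lambda^3m_2\,q_1^2q_2\cos q_2+O(1+|q|^2).
\]
This rate is unbounded on the surface. In contrast, a constant-gain MGSTA changes its output at a bounded rate while $s\equiv0$. Hence no gains make the whole surface invariant, and the perturbation bounds of \cite{source} cannot hold globally.

Distant trajectories must therefore be allowed to leave the surface. Whether they eventually settle on it depends on the joint behavior of position, velocity and integrator.

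\section{Problem Statement}
\label{sec:PS}
The plant is
\begin{equation}
M(q)\ddot q+C(q,\dot q)\dot q+h(t,q,\dot q)=A(t,q)u,\qquad q,u\in\R^n.
\label{eq:plant}
\end{equation}
The Coriolis matrix $C$ is formed from the Christoffel symbols of $M=M^T$, so that $\dot M=C+C^T$. The vector $h$ collects gravity, friction and disturbances, and $A$ is the actuator matrix. For a reference $q_d(t)$ and a constant $\lambda>0$, let
\[
\tilde q=q-q_d,\qquad s=\dot{\tilde q}+\lambda\tilde q .
\]
The controller is the MGSTA
\begin{equation}
u=-k_1\phi_1(s)+v,\qquad \dot v=-k_2\phi_2(s),\qquad \phi_i(s)=\varphi_i(|s|)\frac{s}{|s|},
\label{eq:sta}
\end{equation}
with constant gains $k_1,k_2>0$. Its nonlinearities are finite sums
\begin{equation}
\varphi_1(r)=\sum_j\alpha_jr^{a_j},\qquad \varphi_2(r)=\sum_j\beta_jr^{b_j},\qquad \alpha_j,\beta_j>0,
\label{eq:phi}
\end{equation}
with $\min_ja_j=\frac12$ and $\min_jb_j=0$. The \emph{growth exponents} are
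\[
a=\max_ja_j,\qquad b=\max_jb_j .
\]
Solutions are understood in Filippov's sense \cite{filippov}. Thus $\phi_1(0)=0$, while $\phi_2(0)$ stands for a vector of norm at most $\varphi_2(0)$.

\begin{rem}
The customary relation $\varphi_2=\varphi_1'\varphi_1$ gives $b=2a-1$. The choice $\varphi_1=\alpha r^{1/2}+\beta r$ then yields the algorithm of \cite{source}, with $p=\frac12$ and a constant scalar nominal input matrix.
\end{rem}

\begin{assumption}
\label{A:plant}
For a known $\mu>1$, the following bounds hold everywhere:
\begin{enumerate}
\item $M$ is $C^2$, $\mu^{-1}I\leq M\leq\mu I$, and its partial derivatives of orders one and two have norm at most $\mu$.
\item $h$ is $C^1$, and $h$ and its first partial derivatives have norm at most $\mu(1+|\dot q|)$.
\item $q_d$ is $C^3$, and its derivatives of orders one to three have norm at most $\mu$.
\item $A$ is $C^1$, $A$ and its first partial derivatives have norm at most $\mu$, and $G=M^{-1}A$ satisfies $\mathrm{Sym}\{G\}\geq\mu^{-1}I$.
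\end{enumerate}
\end{assumption}

Denote by $\mathcal P(\mu)$ the class of all such data $(M,h,q_d,A)$, and by $\mathcal P_I(\mu)$ the subclass with exact actuators, $A\equiv I$. These classes deserve two comments.
\begin{itemize}
\item Conditions 1) and 2) hold, for some $\mu$, for rigid serial arms with revolute joints. They allow gravity, viscous friction, $\tanh$ models of dry friction, and bounded disturbances with bounded derivative.
\item The positivity in condition 4) is the basic input matrix condition of \cite{source}. It is automatic when $A\equiv I$. No additional smallness of the uncertainty is required.
\end{itemize}

The sliding variable obeys
\begin{equation}
\dot s=G(u+d),\qquad d=A^{-1}\left[\lambda M\dot{\tilde q}-M\ddot q_d-C\dot q-h\right].
\label{eq:s}
\end{equation}
Let $z=v+d$ be the error with which the integrator compensates the perturbation.

\begin{definition}
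The gains $(k_1,k_2)$ are \emph{global} for a class if, for each member of the class:
\begin{enumerate}
\item every solution of (\ref{eq:plant}), (\ref{eq:sta}) exists for all $t\geq0$, has bounded $\tilde q,s,v$, and satisfies $s\equiv0$ and $z\equiv0$ after a finite time;
\item the point $(\tilde q,s,z)=0$ is Lyapunov stable.
\end{enumerate}
\end{definition}
With global gains the control is continuous and bounded, and $\tilde q$ eventually decays as $e^{-\lambda t}$. The problem is to decide for which $\varphi_1,\varphi_2$ such gains exist.

\section{Main Result}
\label{sec:MR}
The answer depends only on the growth exponents.

\begin{theorem}
\label{T:one}
Let $n\geq2$, $\mu>1$ and $\lambda>0$. The MGSTA (\ref{eq:sta})--(\ref{eq:phi}) has global gains for $\mathcal P(\mu)$ if and only if
\begin{equation}
a\geq2\quad\text{and}\quad b\leq2a-1.
\label{eq:cond1}
\end{equation}
In that case there is a constant $K$, depending only on $n,\mu,\lambda,\varphi_1,\varphi_2$, such that all gains satisfying
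\begin{equation}
k_2\geq K,\qquad k_1\geq Kk_2
\label{eq:gains}
\end{equation}
are global.
\end{theorem}

With exact actuators the energy balance of the plant can be exploited, and a second family of algorithms appears.

\begin{theorem}
\label{T:two}
Let $n\geq2$, $\mu>1$, $\lambda>0$ and $b\leq2a-1$. The MGSTA (\ref{eq:sta})--(\ref{eq:phi}) has global gains for $\mathcal P_I(\mu)$ if and only if
\begin{equation}
a\geq2\quad\text{or}\quad b\leq2a-2.
\label{eq:cond2}
\end{equation}
In that case all gains (\ref{eq:gains}) are global, for a constant $K$ with the same dependence.
\end{theorem}

For $b\leq2a-1$, necessity holds in a stronger form: it would not help to tune the gains with full knowledge of the plant.

\begin{theorem}
\label{T:three}
Let $n\geq2$. There are smooth inertia matrices $M_\eps$, $0<\eps<\frac12$, such that $M_\eps-I$ and each of its derivatives tend to zero uniformly on $\R^n$ as $\eps\to0$, with the following property. Take $M=M_\eps$, $h=0$ and $q_d=0$. Suppose that $a<2$ and that either
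\begin{enumerate}
\item[(i)] $2a-2<b<a+1$ and $A=I$, or
\item[(ii)] $b\leq2a-2$ and $A$ is the rotation of the $(q_1,q_2)$-plane by the angle $-\eps$.
\end{enumerate}
Then, for all $\lambda,k_1,k_2>0$ and all coefficients in (\ref{eq:phi}), the closed loop has periodic solutions of arbitrarily large amplitude on which $s$ never vanishes.
\end{theorem}

Table \ref{tab} lists the consequences. The simplest algorithm allowed by Theorem \ref{T:two} adds a linear term to the proportional part of the STA and leaves its integrator unchanged:
\begin{equation}
u=-k_1\left(\frac{s}{|s|^{1/2}}+s\right)+v,\qquad \dot v=-k_2\frac{s}{|s|}.
\label{eq:lin}
\end{equation}
If the relation $\varphi_2=\varphi_1'\varphi_1$ is to be kept, quadratic growth is necessary in both classes. It is also sufficient, for example with
\begin{equation}
\varphi_1(r)=r^{1/2}+r^2,\qquad \varphi_2(r)=\tfrac12+\tfrac52r^{3/2}+2r^3.
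\label{eq:quad}
\end{equation}

\begin{table}[ht]
\centering
\caption{Existence of Global Gains for $n\geq2$}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Nonlinearities used in (\ref{eq:sta})} & $(a,b)$ & $\mathcal P_I(\mu)$ & $\mathcal P(\mu)$\\
\hline\hline
Classical \cite{levant} & $(1/2,\,0)$ & no & no\\
\hline
Linear growth \cite{nagesh,source} & $(1,\,1)$ & no & no\\
\hline
Fixed-time \cite{cruz} & $(3/2,\,2)$ & no & no\\
\hline
Equation (\ref{eq:lin}) & $(1,\,0)$ & yes & no\\
\hline
Equation (\ref{eq:quad}) & $(2,\,3)$ & yes & yes\\
\hline
\end{tabular}
\end{table}

The thresholds have a mechanical interpretation. At speed $\sigma$, a variable inertia produces forces of order $\sigma^2$ without supplying energy. These forces can hold the system on a large closed track whenever $|u|\ll\sigma^2$. On the track the proportional term dissipates energy and the integrator supplies it, and the two balance at a certain speed. In case (i), the inequalities $a<2$ and $b>2a-2$ are what make $|u|\ll\sigma^2$ at that speed.

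\begin{rem}
The proof of Theorem \ref{T:three} does not use the presence of the exponents $\frac12$ and $0$ in (\ref{eq:phi}). It therefore covers every $p\in(0,\frac12]$ in \cite{source}. It does not contradict the theorem proved there, whose perturbation bounds fail for $M_\eps$. The sufficiency proofs are also valid for $n=1$.
\end{rem}

\section{Examples}
\label{sec:EX}
\subsection{An Academic Example}
\label{sec:mass}
This example explains the restriction $b\leq2a-1$. Consider the point mass $\ddot q=Au$ in $\R^2=\mathbb C$, where $A$ is a complex constant and $q_d=0$. Let $b>\max\{1,2a-1\}$ and fix any gains. For $r>0$ put
\[
\kappa=k_1\varphi_1(r)/r,\qquad \omega=\sqrt{k_2\varphi_2(r)/r}.
\]
The functions $s=re^{i\omega t}$, $q=s/(\lambda+i\omega)$ and $v=i\omega s$ satisfy (\ref{eq:sta}) with $u=(i\omega-\kappa)s$. They satisfy the plant equation when
\[
A^{-1}=\left(1+i\frac{\kappa}{\omega}\right)\left(1-i\frac{\lambda}{\omega}\right).
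\]
As $r\to\infty$, one has $\omega\to\infty$ and $\kappa/\omega\asymp r^{(2a-1-b)/2}\to0$, so $A\to1$. An arbitrarily small constant actuator error thus produces a periodic solution with $s\neq0$.

\subsection{The Motivation Example}
Suppose that the parameters of (\ref{eq:arm}) range over a compact set on which $M$ is positive definite. Add forces and a reference that satisfy conditions 2) and 3) of Assumption \ref{A:plant}. All resulting plants belong to one class $\mathcal P_I(\mu)$. Hence (\ref{eq:lin}), with one pair of gains, brings each of them to a permanent sliding motion in finite time from every initial state, although the surface as a whole is not invariant.

The same conclusion holds for revolute arms with any number of joints. With (\ref{eq:quad}), it also holds under time- and position-dependent actuator faults that respect condition 4).

\section{Conclusions}
\label{sec:CR}
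Under Assumption \ref{A:plant}, two growth exponents decide whether a scalar-gain MGSTA on a linear sliding variable can be made global for mechanical systems with $n\geq2$. Under the customary relation between its nonlinearities, the threshold is exactly quadratic growth. With exact actuators, linear growth is enough once the integrand is bounded.

The constant $K$ has not been optimized. The matrices $M_\eps$ are not periodic in $q$, so particular families of serial arms may admit more algorithms than the whole class does. Matrix gains and nonlinear sliding variables are not treated. For exact actuators, the range $b>2a-1$ is decided only where Theorem \ref{T:three} applies.

\appendix
\section*{Proof of the Main Result}
Sufficiency is proved by first finding an ultimate bound that is independent of the gains, and then showing finite-time convergence within that bound. Necessity is proved by a fixed-point argument. Time derivatives are taken almost everywhere.

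\subsection{Preliminaries}
Define
\[
\ell(r)=\frac{\varphi_1(r)}{r},\qquad \Phi(x)=\int_0^{|x|}\varphi_1(r)\,dr,\qquad B(x,y)=\Phi(x)-\Phi(y)-\phi_1(y)^T(x-y).
\]
Note that $\Phi(x)\asymp|x|\varphi_1(|x|)$, and that $r\asymp r'$ implies $\ell(r)\asymp\ell(r')$.

\begin{lemma}
\label{L:basic}
For $r=|x|+|y|>0$, with constants depending only on $\varphi_1$,
\begin{gather}
(x-y)^T(\phi_1(x)-\phi_1(y))\asymp|x-y|\,|\phi_1(x)-\phi_1(y)|\asymp B(x,y)\asymp\ell(r)|x-y|^2,\label{eq:mono}\\
B(x,y)+B(0,y)\asymp r\varphi_1(r).\label{eq:size}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The Jacobian $J(x)$ of $\phi_1$ is symmetric. Its eigenvalues, $\varphi_1'(|x|)$ and $\ell(|x|)$, are both comparable to $\ell(|x|)$. The point $x_t=tx+(1-t)y$ satisfies
\[
r\,\bigl|t-|y|/r\bigr|\leq|x_t|\leq r,\qquad 0\leq t\leq1.
\]
Since $\ell$ is a positive combination of powers with exponents at least $-\frac12$, both $\int_0^1\ell(|x_t|)\,dt$ and $\int_0^1(1-t)\ell(|x_t|)\,dt$ are comparable to $\ell(r)$. Now (\ref{eq:mono}) follows from
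\[
\phi_1(x)-\phi_1(y)=\int_0^1J(x_t)(x-y)\,dt,\qquad B(x,y)=\int_0^1(1-t)(x-y)^TJ(x_t)(x-y)\,dt .
\]
For (\ref{eq:size}), observe that $|y|\geq r/4$ or $|x-y|\geq r/2$.
\end{IEEEproof}

In all sufficiency statements $a\geq1$, and then
\begin{equation}
\ell(r)\gtrsim(1+r)^{a-1}\geq1.
\label{eq:ell}
\end{equation}
Thus $\phi_1$ is a bijection with a globally Lipschitz inverse. If $x(t)$ and $\phi_1(y(t))$ are absolutely continuous, so is $y(t)$, and
\begin{equation}
\dt B(x,y)=(\phi_1(x)-\phi_1(y))^T\dot x+(y-x)^T\dt\phi_1(y).
\label{eq:dB}
\end{equation}

\subsection{An Ultimate Bound Independent of the Gains}
In this subsection and the next, the constants $c_j>0$ and those implied by $\lesssim$ depend only on $n,\mu,\lambda,\varphi_1,\varphi_2$. Put
\[
x=\lambda\tilde q,\qquad w=\dot{\tilde q},\qquad y=\phi_1^{-1}(v/k_1).
\]
Then $s=x+w$, and the closed loop reads
\begin{equation}
\dot x=\lambda w,\qquad M\dot w+Cw=k_1A(\phi_1(y)-\phi_1(s))+f,\qquad \dt\phi_1(y)=-\frac{k_2}{k_1}\phi_2(s),
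\label{eq:loop}
\end{equation}
where $f=-M\ddot q_d-C\dot q_d-h$. Assumption \ref{A:plant} gives $|A^{-1}|\leq\mu^2$, $|C|+|f|\lesssim1+|w|$ and $|d|\lesssim1+|w|^2$.

\begin{lemma}
\label{L:bound}
Suppose that either (\ref{eq:cond1}) holds, or $A\equiv I$, $1\leq a<2$ and $b\leq2a-2$. There are constants $R$ and $K\geq1$ such that, whenever $k_2\geq1$ and $k_1\geq Kk_2$, every solution exists for all $t\geq0$, has bounded $x,s,y$, and satisfies $|x|+|s|+|y|\leq R$ after a finite time.
\end{lemma}

\textit{Proof under (\ref{eq:cond1}):} Let $r=|s|+|y|$. If $|s-y|>|y|/2$, then $|s-y|>r/5$, and Lemma \ref{L:basic} gives $B(s,y)\gtrsim r\varphi_1(r)\gtrsim B(0,y)$. Hence there is $c_1$ such that
\begin{equation}
B(s,y)\leq c_1B(0,y)\quad\Longrightarrow\quad|s-y|\leq|y|/2.
\label{eq:cone}
\end{equation}
By (\ref{eq:size}), $U_0=\max\{B(s,y),c_1B(0,y)\}\asymp r\varphi_1(r)$. Choose $c_2$ such that $c_2\Phi(2s)\leq U_0$ everywhere, and set
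\[
U=\max\{B(s,y),\;c_1B(0,y),\;c_2\Phi(x)\}.
\]
This function is radially unbounded in $(x,s,y)$ and does not involve the gains. At almost every time, its derivative equals that of any term attaining the maximum. Suppose that $U\geq1$.

\begin{enumerate}
\item Let $U=B(s,y)$. Then $r\gtrsim1$, $|x|\lesssim r$ and $|s-y|\asymp r$. Hence $\Delta=\phi_1(y)-\phi_1(s)$ satisfies $|\Delta|\asymp r^a$, and $|d|\lesssim r^2$. By (\ref{eq:s}) and (\ref{eq:dB}),
\[
\dot U=-\Delta^TG(k_1\Delta+d)-\frac{k_2}{k_1}(y-s)^T\phi_2(s)\leq-c_3k_1r^{2a}+c_4\left(r^{a+2}+r^{b+1}\right).
\]
Condition (\ref{eq:cond1}) says that $a+2\leq2a$ and $b+1\leq2a$. So $\dot U\leq-1$ for large $K$.

\item Let $U=c_1B(0,y)$. Then $|y|\gtrsim1$, and (\ref{eq:cone}) gives $s\neq0$ and $y^Ts\geq|y||s|/3$. Therefore
\[
\dot U=-c_1\frac{k_2}{k_1}y^T\phi_2(s)\leq-\frac{c_1k_2}{3k_1}\varphi_2(0)|y|.
\]

\item Let $U=c_2\Phi(x)$. Then $|x|\gtrsim1$ and $|x|\geq2|s|$, so
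\[
\dot U=c_2\lambda\phi_1(x)^T(s-x)\leq-\tfrac12c_2\lambda|x|\varphi_1(|x|).
\]
\end{enumerate}
Thus $\dot U$ is bounded above by a negative constant wherever $U\geq1$. Solutions remain bounded in $(x,s,y)$, hence exist for all time, and they satisfy $U\leq1$ after a finite time.

\textit{Proof for $A\equiv I$, $1\leq a<2$, $b\leq2a-2$:} Here the Coriolis forces cannot be dominated, and the energy is used. Define
\[
\xi=x-y,\qquad \rho=1+|x|+|y|,\qquad \Sigma=|x|+\rho^{a/2},\qquad g=\Sigma^{a-1}\frac{\xi}{\rho}.
\]
Since $1\leq\Sigma\leq2\rho$, one has $|g|\leq\Sigma^{a-1}$ and $|g|\leq2|\xi|$. Moreover, $g$ is globally Lipschitz in $(x,y)$. Indeed, $\Sigma^{a-1}$ is globally Lipschitz and at most $2\rho$, while $\xi/\rho$ is bounded and has derivative $O(1/\rho)$.

The Lyapunov function is
\begin{equation}
V=\tfrac12w^TMw+\frac{k_1}{\lambda}\left[B(x,y)+B(0,y)\right]+\eta\,g^TMw,
\label{eq:V}
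\end{equation}
where $\eta\in(0,1]$ is chosen below. Since $|g|^2\lesssim B(x,y)$, for large $k_1$
\begin{equation}
V\asymp|w|^2+k_1(|x|+|y|)\,\varphi_1(|x|+|y|).
\label{eq:Vsize}
\end{equation}
Equations (\ref{eq:dB}) and (\ref{eq:loop}), together with $\dot M=C+C^T$ and $2y-x=s-w-2\xi$, give
\begin{align}
\dot V={}&-k_1(w+\eta g)^T(\phi_1(s)-\phi_1(x))-\eta k_1g^T(\phi_1(x)-\phi_1(y))\nonumber\\
&+w^Tf+\eta g^T(C^Tw+f)+\eta\dot g^TMw-\frac{k_2}{\lambda}(s-w-2\xi)^T\phi_2(s).
\label{eq:dV0}
\end{align}
Let $\Lambda(r)=r\,\ell(|x|+r)$, with $\Lambda(0)=0$, and introduce the dissipation terms
\[
D=|w|\Lambda(|w|),\qquad P=|g|\Lambda(|\xi|).
\]
By (\ref{eq:ell}),
\begin{equation}
D\gtrsim(1+|x|+|w|)^{a-1}|w|^2,\qquad P\gtrsim\rho^{a-1}|g||\xi|.
\label{eq:DP}
\end{equation}
The Lipschitz properties of $g$ and $\phi_1^{-1}$ give $|\dot g|\lesssim|w|+(k_2/k_1)\varphi_2(|s|)$. Lemma \ref{L:basic} and (\ref{eq:dV0}) therefore yield
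\begin{align}
\dot V\leq{}&-c_5k_1(D+\eta P)+c_6\eta k_1|g|\Lambda(|w|)+c_6\left(|w|+|w|^2+|g|+|g||w|^2\right)\nonumber\\
&+\frac{k_2}{\lambda}\varphi_2(|s|)\left(c_6m-|s|\right),
\label{eq:dV}
\end{align}
where $m=\max\{|\xi|,|w|\}$ and $c_5,c_6$ do not depend on $\eta$. The three positive contributions are estimated in turn.

\textit{First contribution.} The function $\Lambda(r)/\sqrt r$ is nondecreasing, because it is a positive combination of the products
\[
\left(\frac{r}{|x|+r}\right)^{1/2}(|x|+r)^{a_j-1/2}.
\]
For $0<\delta\leq1$, distinguishing $|w|\leq\delta|\xi|$ from $|w|>\delta|\xi|$ gives
\[
|g|\Lambda(|w|)\leq\sqrt\delta\,P+2D/\delta .
\]
Fix $\delta$ with $c_6\sqrt\delta\leq c_5/2$, and then $\eta$ with $2c_6\eta/\delta\leq c_5/2$. The first contribution is at most $\frac12c_5k_1(D+\eta P)$.

\textit{Second contribution.} By (\ref{eq:DP}), $|w|^2\lesssim D$ and $|g|^2\lesssim P$. If $\rho^{a/2}\leq4(1+|x|+|w|)$, then
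\[
|g||w|^2\leq\Sigma^{a-1}|w|^2\lesssim D.
\]
Otherwise $\rho>4(1+|x|)$, so that $|\xi|\geq\rho-1-2|x|\geq\rho/2$ and
\[
|g||w|^2\leq|g|\rho^a\lesssim P.
\]
Thus the second contribution is $\lesssim1+D+P$.

\textit{Third contribution.} If $|s|\geq2c_6m$, the last line of (\ref{eq:dV}) is at most $-k_2\varphi_2(0)|s|/(2\lambda)$. If $|s|<2c_6m$, we claim that
\begin{equation}
\varphi_2(|s|)\,m\lesssim1+D+P.
\label{eq:claim}
\end{equation}
This is clear for $m\leq1$. For $m>1$, one has $|x|\leq|s|+|w|\lesssim m$, and hence $\rho\lesssim m$. The hypothesis $b\leq2a-2$ gives $\varphi_2(|s|)\lesssim(\Sigma+|w|)^{2a-2}$. There are three cases.
\begin{enumerate}
\item If $m=|w|$, the left side of (\ref{eq:claim}) is $\lesssim|w|^{2a-1}\leq|w|^{a+1}\lesssim D$.
\item If $m=|\xi|$ and $|w|\leq\Sigma$, then $|\xi|\asymp\rho$. The left side is $\lesssim\Sigma^{2a-2}\rho\lesssim\Sigma^{a-1}\rho^a\lesssim P$.
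\item If $m=|\xi|$ and $|w|>\Sigma$, then $m\leq\rho\leq|w|^{2/a}$. The left side is $\lesssim|w|^{2a-2+2/a}\leq|w|^{a+1}\lesssim D$, because $(a-1)(a-2)\leq0$.
\end{enumerate}

For $k_2\geq1$ and $k_1\geq Kk_2$ with $K$ large, these estimates give
\[
\dot V\leq-k_2\left(D+P+c_7|s|-c_8\right).
\]
The set where $D+P+c_7|s|\leq c_8+1$ is bounded independently of the gains. Indeed, $w$, $s$ and $x=s-w$ are bounded there, and $P\gtrsim|\xi|^2/(1+2|x|+|\xi|)$ bounds $\xi$. On that set $V\leq c_9k_1$. Hence $\dot V\leq-k_2$ whenever $V>c_9k_1$.

Solutions therefore remain bounded, exist for all time, and eventually satisfy $V\leq c_9k_1$. By (\ref{eq:Vsize}), this implies $|x|+|y|\lesssim1$. From then on, for large $k_1$,
\[
\dt\left(\tfrac12w^TMw\right)=-k_1w^T(\phi_1(s)-\phi_1(x))+k_1w^T(\phi_1(y)-\phi_1(x))+w^Tf\leq k_1|w|\left(c_{10}-c_{11}|w|\right).
\]
After a further finite time, $|w|\lesssim1$ as well. This proves Lemma \ref{L:bound}. \hfill$\blacksquare$

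\subsection{Finite-Time Convergence}
Let $\bar y=\phi_1^{-1}(z/k_1)$, so that $\phi_1(\bar y)=\phi_1(y)+d/k_1$. By Lemma \ref{L:bound}, every solution eventually stays in
\[
\Omega=\{|x|+|s|+|\bar y|\leq R'\},
\]
where $R'>0$ is independent of the gains. Put $r=|s|+|\bar y|$ and $\nu=z-k_1\phi_1(s)$, so that $\dot s=G\nu$.

In $\Omega$ the velocity $\dot q$ is bounded, and $\ddot q=\dot s-\lambda w+\ddot q_d$. Differentiating $d$ in (\ref{eq:s}) and using Assumption \ref{A:plant} gives
\[
|\dot d|\lesssim1+|\nu|.
\]
The dependence on $\nu$ is the algebraic loop discussed in \cite{castillo,source}. Also, $\ell(r)\asymp r^{-1/2}$ in $\Omega$, so Lemma \ref{L:basic} yields
\[
|\bar y-s|\lesssim\frac{\sqrt r\,|\nu|}{k_1},\qquad W:=k_1\left[B(s,\bar y)+B(0,\bar y)\right]\asymp k_1r^{3/2}.
\]
By (\ref{eq:dB}),
\[
\dot W=-\nu^TG\nu+(2\bar y-s)^T\bigl(\dot d-k_2\phi_2(s)\bigr).
\]
Since $r\leq2|s|+|\bar y-s|$ and $\phi_2$ is bounded in $\Omega$,
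\[
(2\bar y-s)^T\phi_2(s)=|s|\varphi_2(|s|)+2(\bar y-s)^T\phi_2(s)\geq\tfrac12\varphi_2(0)r-c_{12}|\bar y-s|.
\]
Using $k_2\leq k_1$ and $r\lesssim\sqrt r$, and then completing the square,
\[
\dot W\leq-\frac{|\nu|^2}{\mu}-\tfrac12k_2\varphi_2(0)r+c_{13}\left(r+\sqrt r\,|\nu|\right)\leq-\left(\tfrac12k_2\varphi_2(0)-c_{14}\right)r.
\]
After enlarging $K$, the gains (\ref{eq:gains}) give $\dot W\leq-r\leq-c_{15}(W/k_1)^{2/3}$ in $\Omega$. Hence $s$ and $z$ vanish after a finite time.

Finally, $W$ does not increase in $\Omega$, and $\dot x=\lambda(s-x)$ implies
\[
|x(t)|\leq\max\Bigl\{|x(t_0)|,\sup_{[t_0,t]}|s|\Bigr\}.
\]
Solutions that start sufficiently near $(x,s,z)=0$ therefore remain in $\Omega$ and as near to this point as desired. This proves the sufficiency statements of Theorems \ref{T:one} and \ref{T:two}.

\subsection{Proof of Theorem \ref{T:three}}
It suffices to treat $n=2$. Further coordinates can be given unit inertia and kept at zero. Identify $\R^2$ with $\mathbb C$.

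\textit{The inertia matrix:} For each multiple $N$ of $5$ with $N\geq1/\eps$, introduce coordinates $\theta\in\R/2\pi N\mathbb Z$ and $|\zeta|<2$ by
\[
q=\Gamma_N(\theta,\zeta)=(N+\zeta+\eps\sin\theta)\,e^{i\psi},\qquad \psi=\frac{\theta+\eps\sin\theta}{N}.
\]
These maps are diffeomorphisms onto pairwise disjoint annuli. Their derivatives of any fixed positive order, and those of their inverses, are bounded uniformly in $N$ and $\eps$. The Euclidean metric is
\[
|dq|^2=(d\zeta+\eps\cos\theta\,d\theta)^2+(1+\eps\cos\theta)^2\left(1+\frac{\zeta+\eps\sin\theta}{N}\right)^2d\theta^2 .
\]
Fix a smooth function $\chi:\R\to[0,1]$, supported in $(-2,2)$ and equal to one on $[-1,1]$. On each annulus define
\[
dq^TM_\eps\,dq=\chi(\zeta)\,e^{\eps\zeta^2}(d\theta^2+d\zeta^2)+(1-\chi(\zeta))\,|dq|^2,
\]
and let $M_\eps=I$ elsewhere. Both metrics in this combination differ from $d\theta^2+d\zeta^2$ by $O(\eps)$, together with their derivatives of any fixed order. This gives the asserted convergence of $M_\eps$ to $I$.

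Consider motions with $|\zeta|<1$ and $\dot\theta>0$, and let a prime denote $d/d\theta$. The kinetic energy is
\begin{equation}
E=\tfrac12e^{\eps\zeta^2}\dot\theta^2(1+\zeta'^2).
\label{eq:E}
\end{equation}
With the generalized forces $Q_\theta=Au\cdot\partial_\theta\Gamma_N$ and $Q_\zeta=Au\cdot\partial_\zeta\Gamma_N$, the Lagrange equations are
\[
\dt\left(e^{\eps\zeta^2}\dot\theta\right)=Q_\theta,\qquad \dt\left(e^{\eps\zeta^2}\dot\zeta\right)=2\eps\zeta E+Q_\zeta .
\]
Their normal and tangential combinations give the equivalent system
\begin{align}
\zeta''-\eps\zeta&=\eps\zeta\zeta'^2+\frac{1+\zeta'^2}{2E}\left(Q_\zeta-\zeta'Q_\theta\right),\label{eq:normal}\\
E'&=Au\cdot q'.\label{eq:tangent}
\end{align}

\textit{Trial motions:} Fix $\eps$, $\lambda$, the algorithm and its gains. From now on constants may depend on these data, but not on $N$ or on the small parameter $\delta>0$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly over the trial motions considered.

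Let $\tau_-<\tau_+$ be exponents to be chosen, and put $\sigma_\pm=N^{\tau_\pm}$. Let $\mathcal K$ be the closed convex set of triples $(\zeta,p,\sigma)$, where $\zeta\in C^1$ and $p\in C^0$ are $2\pi$-periodic functions of $\theta$ and
\[
\|\zeta\|_{C^1}\leq\delta,\qquad\|p\|_{C^0}\leq\delta,\qquad\sigma_-\leq\sigma\leq\sigma_+ .
\]
A triple determines the curve $q=\Gamma_N(\theta,\zeta(\theta))$ and the energy $E=\frac12\sigma^2(1+p)$. It then determines $\dot\theta>0$ through (\ref{eq:E}), and also $\dot q=\dot\theta q'$ and $s=\dot q+\lambda q$. These satisfy
\begin{equation}
\dot\theta=\sigma(1+O(\delta)),\qquad q'=e^{i\psi}\left(T+O(\delta+1/N)\right),\qquad T=\eps\cos\theta+i(1+\eps\cos\theta).
\label{eq:T}
\end{equation}
Since $e^{-i\psi}q$ is real, $|s|\geq\mathrm{Im}(e^{-i\psi}\dot q)\gtrsim\sigma$. Together with $\lambda|q|\leq|s|+|\dot q|$, this gives
\[
|s|\asymp S:=N+\sigma .
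\]

When $\theta$ increases by $2\pi$, both $q$ and $s$ are multiplied by $e^{2\pi i/N}$. The integrator equation $v'=-k_2\phi_2(s)/\dot\theta$ has exactly one solution with the same symmetry. It is determined by
\[
\bigl(e^{2\pi i/N}-1\bigr)v(0)=-k_2\int_0^{2\pi}\frac{\phi_2(s)}{\dot\theta}\,d\theta .
\]
For this solution and $u=v-k_1\phi_1(s)$, the right sides of (\ref{eq:normal}) and (\ref{eq:tangent}) are continuous and $2\pi$-periodic. Writing $\sigma=N^\tau$ and $\bar\tau=\max\{1,\tau\}$, one has
\begin{equation}
|v|\lesssim\frac{NS^b}{\sigma},\qquad\frac{|u|}{\sigma^2}\lesssim N^{F(\tau)},\qquad F(\tau)=\max\{a\bar\tau-2\tau,\;1+b\bar\tau-3\tau\}.
\label{eq:F}
\end{equation}
Denote the work done over one period in $\theta$ by
\[
\mathcal W=\int_0^{2\pi}Au\cdot q'\,d\theta .
\]
It is shown below that $\tau_\pm$ can be chosen with two properties:
\begin{enumerate}
\item[(P1)] $F<0$ on $[\tau_-,\tau_+]$.
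\item[(P2)] For all small $\delta$ and large $N$, every triple in $\mathcal K$ has $\mathcal W>0$ if $\sigma=\sigma_-$, and $\mathcal W<0$ if $\sigma=\sigma_+$.
\end{enumerate}

\textit{The fixed point:} Assume (P1) and (P2). Map a triple to $(\hat\zeta,\hat p,\hat\sigma)$ as follows. The function $\hat\zeta$ is the unique $2\pi$-periodic function for which $\hat\zeta''-\eps\hat\zeta$ equals the right side of (\ref{eq:normal}). Next,
\[
\hat p(\theta)=\frac{2}{\sigma^2}\left(\int_0^\theta Au\cdot q'\,d\vartheta-\frac{\theta}{2\pi}\mathcal W\right),
\]
and $\hat\sigma$ is the point of $[\sigma_-,\sigma_+]$ nearest to $\sigma+\mathcal W$.

This map is continuous, since $s$ stays away from zero. The operator $d^2/d\theta^2-\eps$ has a bounded inverse from periodic $C^0$ functions to periodic $C^2$ functions. Hence (\ref{eq:F}) and (P1) give
\[
\|\hat\zeta\|_{C^2}\lesssim\delta^3+o(1),\qquad\|\hat p\|_{C^1}=o(1).
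\]
Fix $\delta$ small and then take $N$ large. The map sends $\mathcal K$ into itself, and its image is relatively compact by the Arzel\`a--Ascoli theorem.

Schauder's theorem states that a continuous self-map of a closed convex subset of a Banach space has a fixed point if its image is relatively compact \cite[Cor.~11.2]{gt}. By (P2), such a point has $\sigma_-<\sigma<\sigma_+$, and therefore $\mathcal W=0$. It has $\zeta\in C^2$ and $E\in C^1$, and it solves (\ref{eq:normal}), (\ref{eq:tangent}) and (\ref{eq:sta}). The motion closes when $\theta$ has increased by $2\pi N$. Along it, $|q|\geq N-2$ and $s\neq0$. Since $N$ can be arbitrarily large, it only remains to verify (P1) and (P2).

\textit{Case (i):} The functions $\Phi(\lambda q)$ and $v\cdot q$ are $2\pi$-periodic. Integrating their derivatives shows that $\mathcal W=k_2\mathcal W_2-k_1\mathcal W_1$, where
\[
\mathcal W_1=\int_0^{2\pi}\left(\phi_1(s)-\phi_1(\lambda q)\right)\cdot q'\,d\theta,\qquad
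\mathcal W_2=\int_0^{2\pi}\frac{\phi_2(s)\cdot q}{\dot\theta}\,d\theta .
\]
Lemma \ref{L:basic} gives $\mathcal W_1\asymp S^{a-1}\sigma$, while $|\mathcal W_2|\lesssim NS^b/\sigma$. The ratio of the second scale to the first is comparable to $N^{H(\tau)}$, where
\[
H(\tau)=1+(b-a+1)\bar\tau-2\tau .
\]
Since $b<a+1$, the function $H$ is strictly decreasing. Its zero is
\[
\tau_0=1+\frac{b-a}{2}\leq1\quad\text{if }b\leq a,\qquad\quad\tau_0=\frac{1}{a+1-b}>1\quad\text{if }b>a.
\]
The exponents $\tau_-<\tau_0<\tau_+$ are chosen as follows.
\begin{enumerate}
\item If $b\leq a$, then $F(\tau_0)=\max\{2a-2-b,\,(3a-4-b)/2\}$. This is negative because $b>2a-2>3a-4$. Take $\tau_\pm$ close to $\tau_0$; then $\tau_-<1$.
\item If $a<b<2$, then $F(\tau)=\max\{(a-2)\tau,\,1-(3-b)\tau\}<0$ for all $\tau\geq1$. Take $\tau_-$ slightly below $1$ and any $\tau_+>\tau_0$.
\item If $b\geq2$, then $F(\tau_0)=(a-2)\tau_0<0$. Take $\tau_\pm$ close to $\tau_0$, with $\tau_->1$.
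\end{enumerate}
Property (P1) holds by continuity of $F$. Since $H(\tau_+)<0$, the work is negative at $\sigma_+$ for large $N$. Since $H(\tau_-)>0$, it is positive at $\sigma_-$ for large $N$ provided that
\begin{equation}
\mathcal W_2\gtrsim NS^b/\sigma\qquad\text{at }\sigma=\sigma_- .
\label{eq:pump}
\end{equation}

If $\tau_-<1$, then $s=\lambda q(1+o(1))$. Hence $\phi_2(s)\cdot q\asymp N^{b+1}$, and (\ref{eq:pump}) follows.

If $\tau_->1$, then $s=\dot q(1+o(1))$, and the ripple in (\ref{eq:T}) decides the sign. With $\beta$ the leading coefficient of $\varphi_2$,
\[
\mathcal W_2=\beta N\sigma^{b-1}\left(\eps\int_0^{2\pi}|T|^{b-1}\cos\theta\,d\theta+O(\delta)+o(1)\right).
\]
Here $|T|^2=1+2\eps\cos\theta+2\eps^2\cos^2\theta$ and $b>1$. Pairing $\theta$ with $\theta+\pi$ shows that the integral is strictly positive. Thus (\ref{eq:pump}) holds for small $\delta$ and large $N$, which proves (P2).

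\textit{Case (ii):} Now $A=e^{-i\eps}$ and $b\leq2a-2<a<2$. Take $\tau_-<1<\tau_+$ close to $1$. Then (P1) holds because $F(1)=a-2<0$. Also, (\ref{eq:F}) gives $|v|=o(S^a)$, so the proportional term dominates $u$.

At $\sigma_-$ one has $u=-k_1\varphi_1(\lambda N)e^{i\psi}(1+o(1))$. The mean value of $T$ is $i$, and therefore
\[
\mathcal W=k_1\varphi_1(\lambda N)\left(2\pi\sin\eps+O(\delta)+o(1)\right)>0.
\]
At $\sigma_+$ one has $s=\dot q(1+o(1))$, and therefore
\[
Au\cdot q'=-k_1\varphi_1(|\dot q|)\,|q'|\left(\cos\eps+o(1)\right)<0 .
\]
This proves (P2) and Theorem \ref{T:three}. \hfill$\blacksquare$

\subsection{Necessity in Theorems \ref{T:one} and \ref{T:two}}
Given $\mu>1$, take $\eps$ so small that the plant of Theorem \ref{T:three}(i) belongs to $\mathcal P_I(\mu)$ and that of Theorem \ref{T:three}(ii) belongs to $\mathcal P(\mu)$.

If $b\leq2a-1$ and (\ref{eq:cond2}) fails, then $a<2$ and $2a-2<b<a+1$. Theorem \ref{T:three}(i) excludes global gains for $\mathcal P_I(\mu)$.

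Suppose that (\ref{eq:cond1}) fails. If $b>\max\{1,2a-1\}$, Section \ref{sec:mass} provides, for any gains, a plant in $\mathcal P(\mu)$ with a periodic solution on which $s\neq0$. Additional coordinates are again kept at zero. If $b\leq\max\{1,2a-1\}$, the failure of (\ref{eq:cond1}) forces $a<2$, and then $b<a+1$. One of the two cases of Theorem \ref{T:three} applies, so no gains are global for $\mathcal P(\mu)$. \hfill$\blacksquare$

\end{document}
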